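# The critical time step of modified Hamiltonian Monte Carlo for smoothly truncated Lennard-Jones fluids

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified Hamiltonian Monte Carlo (MHMC) methods raise the acceptance rate of molecular dynamics proposals by testing a modified Hamiltonian instead of the energy. We ask how far this idea can be taken for a Lennard-Jones fluid of $N$ particles at any fixed density and temperature. The integrator is Verlet or any other palindromic splitting formula, with a small time step $h$.

We construct a modified Hamiltonian whose order and high-energy cutoff are adapted to $h$. At stationarity, a leg of $L$ steps is then rejected with probability at most $LN\exp(-ch^{-12/19})$. This holds for the full potential and for sufficiently smooth truncations of it.

For the truncated potentials we prove a converse. It covers every modified Hamiltonian that is additive over distant groups of particles and whose correction term changes by at most 1 when a particle is removed. If $C(\log N)^{-19/12}\le h\le1/\log N$, the acceptance rate tends to zero, both for single steps and for legs with a slightly randomized number of steps. Within this class the critical time step is therefore of order $(\log N)^{-19/12}$, whatever the splitting parameters.

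The converse rests on a lower bound for the exponentially small energy error of one collision. The results concern the Metropolis test of the dynamics. They do not bound mixing times or the variance of the importance weights.

## Introduction

Symplectic integrators conserve modified Hamiltonians much better than they conserve the energy. MHMC methods exploit this by sampling from the corresponding modified density [1–4]. Akhmatskaya, Fernández-Pendás, Radivojević and Sanz-Serna [1] start from the estimate $\mathcal O(Dh^{2k})$ for the expected error in a modified Hamiltonian of order $k$ in dimension $D$. Their method MAIA then uses a harmonic model to find the two-stage integrator that best conserves the fourth order modified Hamiltonian. This leaves open how large the time step may be in an interacting molecular system when both the integrator and the modified Hamiltonian are chosen as well as possible.

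The available theory does not answer this question. The optimal scaling results of Refs. [5, 6] concern product targets and give time steps that decrease as a power of the dimension. Backward error analysis gives errors $\exp(-c/h)$ as long as the orbit stays in a compact set where the forces are analytic [7, 8], and there are computable modified energies with this accuracy [9, 10]. A thermal fluid does not stay in a fixed set of this kind, because its momenta are unbounded and its forces are singular. Related bounds for large systems have been proved for classical spins [12], while for unbounded momenta statistical arguments are used [13]. For Lennard-Jones fluids, the good long-time behaviour of Verlet has been the subject of conjectures [14], and it has been suggested that an exactly conserved shadow Hamiltonian exists [15].

We show that the answer is set by rare energetic collisions. The exponent can be guessed from a balance of Landau–Teller type [16]. A collision of energy $E$ lasts for a time of order $E^{-7/12}$, so it should produce an error $\exp(-c/(hE^{7/12}))$. It occurs with probability about $e^{-\beta E}$. The two exponents agree when $E$ is of order $h^{-\gamma}$, where throughout
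$$\gamma=12/19 .$$

Theorem 1 proves the resulting upper bound on the rejection rate, with constants independent of $N$. It also gives energy conservation in ordinary molecular dynamics, started from the modified density, for stretched exponentially many particles and steps. Theorem 2 proves that, for smoothly truncated potentials, no modified Hamiltonian in the class defined below improves the exponent.

Several ingredients are borrowed. The modified Hamiltonian uses the action variable of Skeel and Hardy [9], analysed further by Moan and Niesen [10]. Estimating finite differences along an orbit by the maximum principle follows Gelfreich and Vieiro [11]. The analysis of a collision near its complex singularity follows the approach of Lazutkin and Gelfreich to separatrix splitting [17, 18]. A lower bound in that approach normally requires a Stokes constant to be nonzero. We avoid computing one by playing the single-valuedness of the integrator against the branching of the exact solution, in the spirit of the arguments of Ziglin [19] and Ushiki [20].

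## Modified Hamiltonian Monte Carlo methods for fluids

Fix a density $\rho>0$ and an inverse temperature $\beta>0$. There are $N\ge2$ particles of unit mass in a three-dimensional torus of side $\Lambda=(N/\rho)^{1/3}\ge1$. With $z=(q,p)$ and $\Phi(x)=\phi(|x|)$, the Hamiltonian is
$$H(z)=\tfrac12|p|^2+U(q),\qquad U(q)=\sum_{i<j}\sum_{n\in\mathbb Z^3}\Phi(q_i-q_j+\Lambda n).$$
We always assume that $\phi$ is smooth on $(0,\infty)$ and
$$\phi(r)=r^{-12}-r^{-6}\quad(r\le2),\qquad \|D^k\Phi(x)\|\le C^{k+1}(k!)^{14/13}|x|^{-6}\quad(|x|\ge1,\ k\ge0).\tag{1}$$
The full Lennard-Jones potential satisfies (1). So does its product with a cutoff function of Gevrey class $14/13$, which may be chosen to vanish beyond any radius $r_c>2$. We call $\phi$ *truncated* if it satisfies (1) and vanishes for $r\ge r_c$. Polynomial switching functions are not smooth enough for (1).

One step $\psi$ of the integrator is a palindromic composition of drifts $q\mapsto q+ahp$ and kicks $p\mapsto p-bh\nabla U(q)$. The coefficients $a$ add up to 1, as do the coefficients $b$. The number of substeps and a bound on the coefficients are fixed, but the coefficients may depend on $h$. This includes Verlet and every choice made by MAIA. The map $\psi$ is defined almost everywhere, preserves volume and is reversible.

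Constants $c,C>0$ may change from line to line. They depend only on $\phi,\rho,\beta$, the two bounds on the integrator, and the range $R$ introduced below.

Let $r_{ij}$ be the distance on the torus, and put
$$G(\ell,V)=\{z:\ r_{ij}\ge\ell,\ |p_i|\le V\ \text{ for all } i\ne j\},\qquad G_E=G(E^{-1/12},E^{1/2}).$$
For $E=\infty$ the set $G_E$ is the whole phase space.

A *modified Hamiltonian with cutoff $E$* assigns to each subsystem $I\subset\{1,\dots,N\}$ a measurable function $F_I$. It equals $H_I+W_I$ on $G_E$ and $+\infty$ elsewhere. We omit the index for the whole system. For truncated $\phi$ and a fixed $R\ge r_c+1$, we call $F$ *admissible* if the following hold on $G_E$.

- **(A1)** $W_I=0$ for $|I|\le1$, and $|W_I-W_{I\setminus\{i\}}|\le1$ for $i\in I$.
- **(A2)** $W_{I\cup I'}=W_I+W_{I'}$ whenever all distances between $I$ and $I'$ exceed $R$.

No smoothness is required, and $W$ may depend on $h$ and $N$ in any way. The true Hamiltonian is admissible. So are the fixed order truncations $\tilde H^{[k]}$ of Ref. [1], for small $h$ and $E\le h^{-\gamma}$. Indeed, their correction terms are sums over connected clusters, and those containing a given particle add up to $\mathcal O(h^2E^{13/6})$.

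MHMC samples from $\nu\propto e^{-\beta F}$. The stationary acceptance rate of a leg of $L$ steps is
$$\alpha_L=\mathbb E_\nu\min\{1,e^{-\beta(F\circ\psi^L-F)}\}=\int\min\{\nu,\nu\circ\psi^L\}\,dz=1-d_{\rm TV}(\nu,\psi^L_*\nu).\tag{2}$$
The triangle inequality gives $1-\alpha_L\le L(1-\alpha_1)$.

We shall often use the packing inequality. In a subset of $\mathbb R^3$ whose points are at least $\ell$ apart, every point $x$ satisfies
$$\sum_{y\ne x}|x-y|^{-s}\le C\ell^{-s},\qquad s=6,12.\tag{3}$$

## Adaptive modified Hamiltonians

### Construction and acceptance rate

Let $(q^{(j)},p^{(j)})=\psi^j(q,p)$ for $j\in\mathbb Z$, with positions lifted to $\mathbb R^3$. Backward steps are steps of length $-h$. Define the action $A_j$ along the orbit, starting from $A_0=0$: a drift of duration $t$ adds $t|p|^2/2$, and a kick of duration $t$ adds $-tU(q)$. Put
$$F_m(z)=\frac1h\sum_{1\le|j|\le m}d_j\Big(p\cdot(q^{(j)}-q)-A_j\Big),\qquad d_j=\frac{(-1)^{j+1}(m!)^2}{j\,(m-j)!\,(m+j)!}.\tag{4}$$
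The $d_j$ are the weights of the central difference formula for a first derivative. That formula is exact for polynomials of degree $2m$, and $|jd_j|\le1$. Evaluating $F_m$ takes $2m$ integration steps and needs only forces and potential energies.

**Theorem 1.** *Assume (1). There are $c_0,c,C,h_0>0$ with the following property. Let $h\le h_0$, $E=h^{-\gamma}$ and $m=\lfloor c_0h^{-\gamma}\rfloor$, and let $F$ be $F_m$ with cutoff $E$. Then, for all $N$ and $L\ge1$:*

1. *$F$ is even in $p$, and $|W_I-W_{I\setminus\{i\}}|\le Ch^\gamma$. If $\phi$ is truncated, $F$ is admissible.*
2. *$1-\alpha_L\le LN\exp(-ch^{-\gamma})$.*
3. *If $z\sim\nu$, then with probability at least $1-L^2N\exp(-ch^{-\gamma})$ the points $z,\psi z,\dots,\psi^Lz$ all lie in $G_E$ and*
$$\max_{j\le L}\frac{|H(\psi^jz)-H(z)|}{N}\le Ch^\gamma+L\exp(-ch^{-\gamma}).$$

By part 1, the conditional law of one particle given the others agrees with that of the Gibbs measure on $G_E$ up to a factor $1+\mathcal O(h^\gamma)$. Since $m\ll1/h$, the cost of evaluating $F$ is small compared with that of a leg of fixed duration.

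### Deterministic estimates

Let $\tilde H=H+\mathcal O(h^2)$ be the formal modified Hamiltonian of $\psi$.

**Lemma 1.** *As power series in $h$, $F_m=\tilde H+\mathcal O(h^{2m})$ and $F_m\circ\psi-F_m=\mathcal O(h^{2m})$.*

*Proof.* Given a function $G(q,p)$, lift its Hamiltonian vector field to the variables $(q,p,A)$ by setting $\dot A=p\cdot\nabla_pG-G$, and call the lift $\hat X_G$. The lifts are exactly the vector fields that are independent of $A$ and preserve the form $\vartheta=p\cdot dq-dA$. They therefore form a Lie algebra. Moreover $\vartheta(\hat X_G)=G$.

The drifts and kicks, together with their action increments, are the flows of the lifts of $|p|^2/2$ and $U$. By the Baker–Campbell–Hausdorff formula, the lifted integrator is formally the time $h$ flow of $\hat X_{\tilde H}$. The difference formula gives
$$h^{-1}\sum_jd_j\,(q^{(j)},p^{(j)},A_j)=\hat X_{\tilde H}+\mathcal O(h^{2m}).$$
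Applying $\vartheta$ at the initial point proves the first claim. The second follows because $\tilde H$ is formally conserved. ∎

The next lemma applies to any subsystem, with $N$ its number of particles. It also applies to particles in $\mathbb R^3$.

**Lemma 2.** *There is $c_0\in(0,1]$ with the following property. Let $0<\ell\le1$, $V\ge\ell^{-6}$, $\varepsilon=hV/\ell$, $m\ge1$, $m\varepsilon\le c_0$ and $z\in G(\ell,V)$.*

*(a) During $m+1$ steps forwards or backwards, substeps included, each position changes by at most $Cm\varepsilon\ell\le\ell/10$, and each momentum by at most $Cm\varepsilon V$.*

*If in addition $m\le\ell^{-13}$, then, writing $W=F_m-H$:*

*(b) $|F_m(\psi z)-F_m(z)|\le CNV^2e^{-m}$.*

*(c) Removing one particle changes $W(z)$ by at most $CV^2(\varepsilon^2+e^{-m})$.*

*Proof.* While all separations exceed $\ell/2$, (1) and (3) bound each force by $C\ell^{-13}\le CV^2/\ell$. Part (a) follows by induction over the substeps.

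For (b) and (c), measure lengths in units of $\ell$, momenta in units of $V$ and energies in units of $V^2$. The time step becomes $\varepsilon$.

*Replacement by polynomials.* A pair term with initial separation vector $x_0$ becomes $g(y)=V^{-2}\Phi(x_0+\ell y)$. Since $m\le\ell^{-13}$, we have $(k!)^{1/13}\le(C/\ell)^k$ for $k\le m+4$. Hence (1) gives
$$\|D^kg(y)\|\le C^kk!\,\omega\quad(|y|\le\tfrac12,\ k\le m+4),\qquad \omega=CV^{-2}(|x_0|^{-12}+|x_0|^{-6}).$$
By (3), the sum of the numbers $\omega$ over all terms that involve a given particle is at most $C$.

Let $\bar g$ be the Taylor polynomial of $g$ at 0 of degree $m+3$. For a small fixed $r_0>0$, the derivatives of $\bar g$ of orders 0 to 3 are bounded by $C\omega$ on the complex ball $|y|\le2r_0$. The derivatives of $g-\bar g$ of orders 0 to 2 are bounded by $C\omega e^{-3m}$ on the real ball.

Bars will denote quantities for the system with potentials $\bar g$. In both systems, multiply all interactions of one chosen particle by $\lambda\in[0,1]$.

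*Complex time steps.* There is $c_1>0$ such that, for a complex step $\varepsilon'$ with $|\varepsilon'|\le c_1/k$, the first $k+1$ steps of the barred system keep every particle within $r_0$ of its initial position, with momentum at most 2.

The Hessian of the potential is bounded in the $\ell^1$ operator norm, and the $\lambda$-derivative of the force has bounded $\ell^1$ norm. The linearized recursion therefore gives
$$\|\partial_\lambda(\bar q^{(j)},\bar p^{(j)})\|_1\le C|j\varepsilon'|.$$
Consequently the bracket in (4) is at most $CN|j\varepsilon'|$, and its $\lambda$-derivative is at most $C|j\varepsilon'|$. On the disc $|\varepsilon'|\le c_1/k$ we obtain
$$|\bar F_k(z)|+|\bar F_k(\bar\psi z)|\le CkN,\qquad|\partial_\lambda\bar F_k(z)|\le Ck.$$

These functions are polynomials in $\varepsilon'$. Take $c_0\le c_1/3$. Lemma 1 and the Schwarz lemma give
$$|\bar F_m(\bar\psi z)-\bar F_m(z)|\le CmN(m\varepsilon/c_1)^{2m}\le CNe^{-m}.$$
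By Lemma 1 again, $\bar F_1-\bar H$ vanishes to order 2 at $\varepsilon'=0$, and $\bar F_k-\bar F_{k-1}$ vanishes to order $2k-2$. Applying the Schwarz lemma to each difference on its own disc,
$$|\partial_\lambda(\bar F_m-\bar H)|\le C\sum_{k=1}^mk\,(k\varepsilon/c_1)^{\max(2,2k-2)}\le C\varepsilon^2 .$$

*Return to the true potential.* For the real step $\varepsilon$, the total integration time is bounded. Gronwall's inequality shows that the true and barred orbits differ by $\mathcal O(e^{-3m})$ in the maximum norm, and that their $\lambda$-derivatives differ by $\mathcal O(e^{-3m})$ in $\ell^1$.

Write each bracket in (4) as a sum of increments over substeps. Removing the bars then changes $F_m(z)$ and $F_m(\psi z)$ by at most $CNme^{-3m}$, and changes $\partial_\lambda F_m(z)$ by at most $Cme^{-3m}$. It does not change $H(z)$. This proves (b).

At $\lambda=0$ the chosen particle is free. It then contributes exactly its kinetic energy to (4), and nothing to $W$. Integration over $\lambda$ proves (c). ∎

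### Probability of energetic events

**Lemma 3.** *There is $E_1$ such that, if $F$ satisfies (A1) with a cutoff $E\in[E_1,\infty]$, then:*

*(a) $\nu(G_{E'}^c)\le CNe^{-cE'}$ for all $E'\ge E_1$.*

*(b) The density of the positions under $\nu$ is at most $(C/\Lambda^3)^N$.*

*Proof.* Let $u_i$ be the interaction energy of particle $i$ with the others. By (A1), the conditional density of particle $i$ is within a factor $e^{2\beta}$ of the probability density proportional to $1_{G_E}\exp(-\beta(|p_i|^2/2+u_i))$. In particular, $\nu(|p_i|^2>E')\le Ce^{-cE'}$.

Choose $r_*\le1$ with $\frac43\pi r_*^3\rho\le\frac12$, and take $E_1\ge r_*^{-12}$. Wherever the other particles are, the positions at distance at least $r_*$ from all of them fill at least half of the torus. The integral of $|u_i|$ over these positions is at most $N\int_{|x|\ge r_*}|\Phi|\le C\Lambda^3$. Jensen's inequality gives
$$\int1_{G_E}\,e^{-\beta u_i}\,dq_i\ge c\Lambda^3 .\tag{5}$$

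Now suppose that particle $i$ belongs to a closest pair, at distance $r$. If $r<1$, then $\Phi(x)\ge-C|x|^{-6}$ and (3) give $u_i\ge r^{-12}-Cr^{-6}$. If $r\ge1$, they give $u_i\ge-C$. For large $E_1$, the inequality $r<E'^{-1/12}$ thus implies $u_i\ge E'/2$. By (5), the latter event has conditional probability at most $Ce^{-\beta E'/2}$. Summing over $i$ proves (a).

Removing a member of a closest pair repeatedly gives the classical stability bound $U\ge-CN$ [22]. Also $|W|\le N$. Inserting the particles one at a time and using (5) bounds the normalizing constant of $\nu$ below by $(c\Lambda^3)^N$. This proves (b). ∎

### Proof of Theorem 1

Use Lemma 2 with $\ell=E^{-1/12}$ and $V=E^{1/2}$. Then $\varepsilon=hE^{7/12}=1/E$, so that $m\varepsilon\le c_0$ and $m\le\ell^{-13}$. Part (c) of the lemma gives the bound $C/E=Ch^\gamma$, and hence (A1).

Reversing $p$ exchanges $q^{(j)}$ with $q^{(-j)}$ and $A_j$ with $-A_{-j}$. Since $d_{-j}=-d_j$, the function $F$ is even in $p$. For truncated $\phi$, groups more than $r_c+1$ apart do not interact during the steps used in (4), by Lemma 2(a). This gives (A2) and completes part 1.

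For small $h$, Lemma 2(a) shows that $\psi$ maps $G_{E/4}$ into $G_E$. Lemmas 2(b) and 3(a) then yield
$$1-\alpha_1\le\nu(G_{E/4}^c)+C\beta NEe^{-m}\le Ne^{-cE}.$$
Part 2 follows.

Since $\nu(G_E)=1$, (2) shows that $\psi^jz\notin G_E$ with probability at most $j(1-\alpha_1)$. Sum this over $j\le L$. On the complementary event, apply Lemma 2(b) at each step and use $|W|\le CNh^\gamma$ at the two ends. This proves part 3. ∎

## The critical time step

### Statement

**Theorem 2.** *Let $\phi$ be truncated and fix $R\ge r_c+1$. There are $C_*,E_0,h_0>0$ with the following property. Let $h\le h_0$ and $\log N\ge C_*h^{-\gamma}$. Let $F$ be any admissible modified Hamiltonian with a cutoff $E\in[E_0,\infty]$, and assume that $E\le1/h$ or $\log N\le1/h$. Then, with $J=\lfloor h^{-1/4}\rfloor$,*
$$\alpha_j\le N^{-1/3}\quad(1\le j\le J),\qquad\frac1J\sum_{j=1}^J\alpha_{L+j}\le\frac2J\quad(L\ge0).$$

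The second bound covers legs of any length whose number of steps is drawn from a window of $J$ consecutive values. Such a window changes the duration of a leg by at most $h^{3/4}$. Combining the two theorems locates the threshold.

**Corollary.** *Let $\phi$ be truncated and let $N$ be large.*

- *If $h\le c(\log N)^{-19/12}$, there is an admissible $F$ with $1-\alpha_L\le1/N$ for all $L\le\exp(ch^{-\gamma})$.*
- *If $C(\log N)^{-19/12}\le h\le1/\log N$, every admissible $F$ with cutoff at least $E_0$ satisfies the bounds of Theorem 2.*

### Binary collisions

Consider a head-on collision of two particles with the full Lennard-Jones potential, at energy about $E_*$. Write their separation as $E_*^{-1/12}x$ and their relative velocity as $2E_*^{1/2}y$. The integrator becomes the same splitting formula, with step $\varepsilon=2hE_*^{7/12}$, for
$$x'=y,\qquad y'=f(x)=6x^{-13}-3\sigma x^{-7},\qquad\sigma=E_*^{-1/2}.\tag{6}$$
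The energy is $E_*w$, where $w=y^2+x^{-12}-\sigma x^{-6}$.

**Proposition.** *There are $\sigma_0,\varepsilon_0,C>0$ with the following property. For $0\le\sigma\le\sigma_0$ and $0<\varepsilon\le\varepsilon_0$, the integrator applied to (6) has an orbit that comes from and returns to $x=\infty$, whose asymptotic energies $w_\pm\in[\frac12,2]$ satisfy*
$$|w_+-w_-|\ge e^{-C/\varepsilon}.$$
*The incoming and outgoing halves of the orbit are within $\mathcal O(\varepsilon^2)$ of exact solutions with energies $w_-$ and $w_+$.*

The proof is in the supporting information. One consequence is that, for small $h$, no function that tends to the kinetic energy at large separation is exactly conserved by the integrator for two Lennard-Jones particles.

**Lemma 4.** *Let $\phi$ be truncated, $h$ small and $E_*=h^{-\gamma}/10$. There is a head-on numerical collision of two particles in $\mathbb R^3$, along which $|p_i|^2\le3E_*$ and $r_{12}^{-12}\le3E_*$, that changes the kinetic energy by at least $\exp(-Ch^{-\gamma})$.*

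*Proof.* The Proposition gives such an orbit for the full potential, with an energy change of at least $\eta=\exp(-C_1h^{-\gamma})$. Choose an incoming point $z^-$ and an outgoing point $z^+$ on it, with separations in $[1,\frac32]$. By (1), the orbit of $z^-$ for the truncated potential also passes through $z^+$. Outside this segment the forces are bounded and integrable, so on both orbits the speeds change only by $\mathcal O(E_*^{-1/2})$.

Apply Lemma 2 to both potentials with
$$m=\lceil3C_1h^{-\gamma}\rceil,\qquad\ell=m^{-1/13},\qquad V=h^{-\gamma/2}.$$
This is allowed because $V\ge\ell^{-6}$ and $mhV/\ell=\mathcal O(h^{1/247})$. By part (a), the two functions $F_m$ agree at $z^\pm$. By part (b), each changes by at most $CV^2\eta^3$ per step while the separation is at least 1.

Follow each orbit away from the collision until the separation reaches $1/\eta$. This takes at most $1/(h\eta)$ steps and changes $F_m$ by $o(\eta)$. At that separation, $F_m$ differs from the asymptotic kinetic energy by at most $\eta^6$ times a power of $1/h$. The asymptotic energies for the two potentials therefore agree up to $o(\eta)$. ∎

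Now work under the hypotheses of Theorem 2, and fix $1\le j\le J$. Given a pair $I$ and a point of the torus, let $B$ be the set of states of the pair that lie in $G_{\min(E,h^{-\gamma})}$ and have both particles within $R+3$ of that point. For the isolated pair, put $D_I=F_I\circ\psi^j-F_I$.

**Lemma 5.** *There are sets $B_0,B_1\subset B$, of Lebesgue measure at least $c$ and $\exp(-Ch^{-\gamma})$ respectively, such that $D_I=0$ on $B_0$ and $|D_I|\ge\exp(-Ch^{-\gamma})$ on $B_1$. The value $D_I=+\infty$ is allowed.*

*Proof.* For $B_0$, take the states in $B$ with separation in $(R+1,R+2)$ and speeds at most 1. There $F_I$ is the kinetic energy, which is conserved during the $j$ steps.

Suppose first that $E\ge h^{-\gamma}$. Centre the orbit of Lemma 4 at the given point. Take a segment of $k$ steps, with $k$ a multiple of $j$, that contains the collision and whose ends have separations in $[R+1,R+3]$. This is possible since $jhE_*^{1/2}\to0$, and we have $k\le Ch^{\gamma/2-1}$.

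In the units of Lemma 2, with $\ell=h^{\gamma/12}$ and $V=h^{-\gamma/2}$, each step has Lipschitz constant at most $1+Ch^\gamma$ near this segment. The product of these constants is at most $\exp(Ch^{-\gamma/12})$. Hence all orbits that start in a ball of radius $\exp(-Ch^{-\gamma})$ about the initial point stay in $B$ and change the kinetic energy by at least $\exp(-Ch^{-\gamma})$.

By (A1) and (A2), $F_I$ is the kinetic energy at both ends. So on each of these orbits, some block of $j$ steps changes $F_I$ by at least $k^{-1}\exp(-Ch^{-\gamma})$. One and the same block works for a fraction $1/k$ of the ball. Let $B_1$ be the image of that part of the ball at the beginning of the block. Its measure is as claimed, because $\psi$ preserves volume.

Suppose next that $E<h^{-\gamma}$, and put $\ell=E^{-1/12}$ and $V=E^{1/2}$. Let $B_1$ consist of the states in $B$ with separation in $(\ell,\ell+hV/10)$ in which each momentum is within $V/10$ of the vector of length $V/2$ pointing to the other particle. This set has measure at least $ch$. Since $jhV/\ell\to0$, Lemma 2(a) shows that the separation after $j$ steps is less than $\ell$. Thus $D_I=+\infty$ on $B_1$. ∎

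### Proof of Theorem 2

The plan is to find many isolated pairs whose contributions to the energy error are conditionally independent.

*Eligible cells.* Divide the torus into equal cubic cells of side $S\in[S_0,2S_0]$, where $S_0=\max\{20(R+3),(4/\rho)^{1/3}\}$. There are at most $N/4$ cells. Call a cell *crowded* if it and its 26 neighbours together contain more than $n_0$ particles. Call it *eligible* if it is not crowded and contains at least two particles.

The crowded cells fill a fraction at most $27\rho S^3/n_0$ of the torus. By Lemma 3(b) and a union bound over sets of cells and sets of particles, the probability that they contain at least $N/2$ particles is at most
$$(4C)^N(27\rho S^3/n_0)^{N/2}.$$
Fix $n_0$ so that this is at most $e^{-N}$. At most $N/4$ particles are alone in their cells. Hence, with probability at least $1-e^{-N}$, there are at least $N/(4n_0)$ eligible cells.

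*Special cells.* Condition on the assignment of the particles to the cells. In an eligible cell, the *central pair* consists of the two particles with the smallest labels. Call the cell *special* if this pair lies in the set $B$ attached to the centre of the cell, and all its other particles are farther than $3(R+3)$ from the centre.

Given the states of all particles outside an eligible cell, that cell is special with probability at least $c$. To see this, note that the potential energy involving its particles is always at least $-Cn_0^2$, and that $W$ varies by at most $2n_0$. Now put the central pair in $B_0$. Put the other particles, with speeds at most 1, in fixed small separated balls at distances between $4(R+3)$ and $5(R+3)$ from the centre. These states have volume at least $c$ and energy at most $C$, and they respect the cutoff if $E_0$ is large.

The number $M$ of special cells therefore dominates a binomial variable. It follows that $M\ge cN$ outside an event of probability at most $Ce^{-cN}$.

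*Independence.* Condition further on the set of special cells and on the *environment*, meaning all particles except the central pairs of the special cells. By (A2) and the finite range of $\phi$, these pairs are now independent, with densities proportional to $e^{-\beta F_I}$ on their sets $B$. On $B$ we have $-C\le F_I\le Ch^{-\gamma}$, and the normalizing integral is at most $C$. By Lemma 5 there is $\theta=\exp(-Ch^{-\gamma})$ such that each pair satisfies
$$\mathbb P(D_I=0)\ge\theta,\qquad\mathbb P(|D_I|\ge\theta)\ge\theta.\tag{7}$$

Let $E'=h^{-8/7}$. The environment lies in $G_{E'}$ outside an event of probability at most $1/N$. This is automatic if $E\le1/h$, and it follows from Lemma 3(a) if $\log N\le1/h$.

Since $jhE'^{7/12}\le h^{1/12}$, Lemma 2(a) then shows that no particle moves by more than $1/10$ in $j$ steps. The central pairs and the environment evolve without interacting and remain more than $R$ apart. Therefore
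$$\Delta:=F\circ\psi^j-F=\Delta_{\rm env}+\sum_ID_I ,$$
where $\Delta_{\rm env}$ is fixed by the conditioning.

*Anticoncentration.* We use the Kolmogorov–Rogozin inequality [23] in the following form. If each of $M$ independent real random variables falls in any closed interval of length $\lambda$ with probability at most $1-\theta$, then their sum falls in any such interval with probability at most $C(M\theta)^{-1/2}$.

By (7) this applies with $\lambda=\theta/2$. Infinite values of $D_I$ may be replaced by 1 here, since they force $\Delta=+\infty$. With $K=\beta^{-1}\log N$ we obtain
$$\nu(|\Delta|\le K)\le C\theta^{-3/2}N^{-1/2}\log N+Ce^{-cN}+1/N .$$

Volume preservation gives $\mathbb E_\nu e^{-\beta\Delta}\le1$, so $\nu(\Delta<-K)\le1/N$. Proposals with $\Delta>K$ are accepted with probability at most $1/N$. Hence
$$\alpha_j\le\nu(|\Delta|\le K)+2/N\le N^{-1/3},$$
provided that $C_*$ is large and $h_0$ is small.

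*Long legs.* Put $f_j=\min\{\nu,\nu\circ\psi^{L+j}\}$. Pointwise,
$$\sum_{j=1}^Jf_j\le\max_jf_j+\sum_{i<j}\min\{f_i,f_j\}.$$
The maximum is at most $\nu$. By (2) and volume preservation, $\int\min\{f_i,f_j\}\le\alpha_{j-i}$. Integration gives $\sum_j\alpha_{L+j}\le1+J^2N^{-1/3}\le2$. ∎

## Conclusions

For a Lennard-Jones fluid, adapting the order and the cutoff of the modified Hamiltonian to the time step keeps the acceptance rate of the dynamics close to 1 up to steps of order $(\log N)^{-19/12}$. For smoothly truncated potentials this order is optimal among admissible modified Hamiltonians. Splitting parameters such as the one tuned by MAIA can affect the constant in this law, but not the exponent. The obstruction comes from rare collisions with energy of order $h^{-12/19}$, which a harmonic model does not describe.

Three limitations should be kept in mind. First, the many-particle converse is proved only for truncated potentials. For the full potential we have the upper bound and the two-particle lower bound. Second, the constants are not explicit, and the statements concern small $h$ and initial data drawn from the modified density. Third, acceptance is only one part of sampling efficiency. Reweighting by $e^{\beta W}$ recovers the Gibbs measure conditioned on $G_E$, which by Lemma 3 is within $CNe^{-cE}$ of the Gibbs measure in total variation. However, we only know that $|W|\le CNh^\gamma$, and we expect these global weights to degenerate well below the critical time step.

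# Supporting information: proof of the Proposition

Here $\psi$ denotes the integrator for (6) with step $\varepsilon$. It is a rational map of $(x,y)$. Being palindromic and consistent, it has order at least two.

We construct incoming and outgoing numerical solutions as functions of complex time. We show that they cannot coincide near a branch point of the exact solution, and then carry their difference down to the real axis.

## 1 The exact solution

Let $Z(t,w)=(X,X')$ be the solution of (6) with energy $w$ and turning point at $t=0$. We omit $w$ when $w=1$.

For $\sigma=0$, the inverse of $X$ is $t(x)=\int_1^x(1-\xi^{-12})^{-1/2}d\xi$. This is a Schwarz–Christoffel map in the variable $x^{12}$. It takes the sector $0<\arg x<\pi/12$ onto the region bounded by the positive real axis, a segment $[0,i\tau]$, and the ray $i\tau+e^{i\pi/12}\mathbb R_+$. By reflection, $X$ is holomorphic and nonzero on $\{\operatorname{Re}t\le0,\ 0\le\operatorname{Im}t\le\tau\}\setminus\{i\tau\}$. Moreover $X'\to-1$ as $\operatorname{Re}t\to-\infty$.

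For small $\sigma$, the solution decreases along the imaginary axis and reaches 0 at a point $i\tau$, where $\tau$ is continuous in $\sigma$. Near that point, with $s=t-i\tau$,
$$s=-i\int_0^X\xi^6(1-\sigma\xi^6-\xi^{12})^{-1/2}d\xi .$$
Hence $X$ is a convergent series in $(7is)^{1/7}$. Uniformly in $\sigma$,
$$X=(7is)^{1/7}\big(1+\mathcal O(|s|^{6/7})\big),\qquad s^2f'(X)\to\tfrac{78}{49}\quad(s\to0).\tag{S1}$$
The root is positive when $s$ is on the negative imaginary axis.

Fix $\delta>0$ so small that the series converges and $|f'(X)|\le2/|s|^2$ for $|s|\le2\delta$. By continuous dependence, there are $\delta',\sigma_0>0$ such that, for $\sigma\le\sigma_0$, the function $X$ is holomorphic and nonzero on
$$\Omega=\{\operatorname{Re}t\le0,\ -\delta'\le\operatorname{Im}t\le\tau+\delta'\}\setminus\{i\tau\}.$$
Where $|s|\ge\delta$, the modulus $|X|$ is comparable to $1+|t|$ and $X'$ is bounded.

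## 2 Incoming and outgoing numerical solutions

Define
$$Z_-(t,w)=\lim_{k\to\infty}\psi^kZ(t-k\varepsilon,w),\qquad\text{so that}\quad Z_-(t+\varepsilon,w)=\psi Z_-(t,w).$$

For $\operatorname{Re}t$ large and negative, use the variables $(x-ty,\,y)$, which are constant in free flight. In these variables one step has Lipschitz constant $1+\mathcal O(\varepsilon|t|^{-6})$ and local error $\mathcal O(\varepsilon^3|t|^{-6})$. Both perturbations are summable. The limit therefore exists and is holomorphic, and the error in these variables is $\mathcal O(\varepsilon^2|t|^{-5})$.

The usual finite time error estimate extends the bound $Z_--Z=\mathcal O(\varepsilon^2)$ to all $t\in\Omega$ with $|s|\ge\delta$. The same argument gives this bound for $(t,w)$ in a fixed complex neighbourhood of $(0,1)$.

Near the singularity, measure errors $(\xi,\eta)$ in the norm $\|(\xi,\eta)\|_s=2|\xi|/|s|+|\eta|$. We claim that, for a large fixed $K$,
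$$\|Z_-(t)-Z(t)\|_s\le C\varepsilon^2|s|^{-20/7}\qquad(t\in\Omega,\ K\varepsilon\le|s|\le\delta),\tag{S2}$$
with $C$ independent of $K$. The norm of $Z$ itself is comparable to $|s|^{-6/7}$, so this is a relative error $\mathcal O(\varepsilon^2/|s|^2)$.

We prove (S2) by induction along the horizontal line through $t$, assuming that the relative error at the earlier points is at most $1/K$. Rescaling $x$ by $|s|^{1/7}$ and time by $|s|$ shows that the local error has norm at most $C\varepsilon^3|s|^{-27/7}$. To first order, a step maps an error $(\xi,\eta)$ to $(\xi+\varepsilon\eta,\ \eta+\varepsilon f'(X)\xi)$. Since $|f'(X)|\le2/|s|^2$, the step amplifies errors, from the norm at $s$ to the norm at $s+\varepsilon$, by at most
$$1+(2+C/K)\,\varepsilon/|s|\le1+\tfrac52\,\varepsilon/|s| .$$

For $\operatorname{Re}s\le0$ and $s'=s-k\varepsilon$ we have
$$\sum_{n=1}^k\frac{\varepsilon}{|s-n\varepsilon|}\le\int_0^{k\varepsilon}\frac{da}{|s-a|}\le\log\frac{2|s'|}{|s|}.$$
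The amplification from $s'$ to $s$ is thus at most $(2|s'|/|s|)^{5/2}$. Adding the error inherited at $|s'|\approx\delta$ and the local errors gives at most
$$C\varepsilon^2|s|^{-5/2}+C\varepsilon^3|s|^{-5/2}\sum_{n\ge0}|s-n\varepsilon|^{-19/14}\le C\varepsilon^2|s|^{-20/7}.$$
The new relative error is at most $C/K^2\le1/K$, which closes the induction.

Let $\mathcal R(x,y)=(x,-y)$, and define
$$Z_+(t,w)=\mathcal R\,\overline{Z_-(-\bar t,\bar w)} .$$
By reversibility, $Z_+(t+\varepsilon,w)=\psi Z_+(t,w)$. The estimates above hold for $Z_+$ on the mirror image of $\Omega$, with $Z$ continued through the right half-plane. For real arguments, $Z_-(t,w)$ lies on an orbit with incoming energy $w$, and $Z_+(t,w)$ lies on an orbit with outgoing energy $w$.

## 3 Consequence of a very small energy change

The map $(t,w)\mapsto Z(t,w)$ has constant nonzero Jacobian determinant. Since $\psi$ preserves area, $Z_-$ and $Z_+$ have the same determinant as $Z$. Thus, on a fixed neighbourhood of $(0,1)$,
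$$Z_+^{-1}\circ Z_-(t,w)=\big(t+T(t,w),\ w+Q(t,w)\big)$$
preserves area. The functions $T$ and $Q$ are holomorphic, real for real arguments, and $\mathcal O(\varepsilon^2)$. The energy change along the orbit of $Z_-(t,w)$ is $Q(t,w)$. These orbits have all the properties stated in the Proposition, except possibly the lower bound.

Suppose that the Proposition is false. Then there is a sequence $\varepsilon\to0$, with accompanying values of $\sigma$ and of the splitting coefficients, along which
$$|Q|\le e^{-A/\varepsilon}\quad\text{on a fixed real neighbourhood of }(0,1),\qquad A\to\infty .$$
We may assume that the splitting coefficients converge.

The second derivatives of $Q$ are bounded, by Cauchy's estimates. Interpolation therefore gives $|\nabla Q|\le Ce^{-A/(2\varepsilon)}$ on a smaller real neighbourhood. The identity
$$(1+T_t)(1+Q_w)-T_wQ_t=1$$
gives the same bound for $T_t$. With $t_0=T(0,1)=\mathcal O(\varepsilon^2)$, we conclude that
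$$|Z_-(t)-Z_+(t+t_0)|\le Ce^{-A/(2\varepsilon)}\qquad(t\text{ real},\ |t|\le\varepsilon).\tag{S3}$$

## 4 The two solutions differ near the branch point

Write $Z_\pm=(x_\pm,y_\pm)$, and set
$$Y_\pm(\zeta)=(\varepsilon^{-1/7}x_\pm,\ \varepsilon^{6/7}y_\pm)(i\tau+\varepsilon\zeta).$$
These functions are orbits of the splitting formula with step 1 and force $6x^{-13}-3\sigma\varepsilon^{6/7}x^{-7}$.

By (S1), (S2) and Montel's theorem, a subsequence converges locally uniformly to functions $Y^0_-$ on $\{\operatorname{Re}\zeta<0,\ |\zeta|>K\}$ and $Y^0_+$ on $\{\operatorname{Re}\zeta>0,\ |\zeta|>K\}$. They satisfy $Y^0_\pm(\zeta+1)=\psi_0Y^0_\pm(\zeta)$, where $\psi_0$ is the limiting splitting formula with force $6x^{-13}$. Their first components are $(7i\zeta)^{1/7}(1+\mathcal O(|\zeta|^{-2}))$, and their second components are $\mathcal O(|\zeta|^{-6/7})$. Applying two more steps, forwards or backwards, extends the convergence to $|\operatorname{Re}\zeta|<2$, $|\operatorname{Im}\zeta|>K$.

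Since $\psi_0$ and its inverse are rational, the functional equation continues $Y^0_-$ and $Y^0_+$ to single-valued meromorphic functions on $\mathbb C$. No denominator vanishes identically in this process, because when $|\operatorname{Im}\zeta|\gg k$, taking $k$ steps changes the position only by a relative amount $\mathcal O(k/|\zeta|)$.

The root $(7i\zeta)^{1/7}$ is continued from the negative imaginary axis through the left half-plane for $Y_-^0$, and through the right half-plane for $Y_+^0$. At $\zeta=ib$ with $b\to+\infty$, the first components of $Y_-^0$ and $Y_+^0$ are therefore asymptotic to
$$(7b)^{1/7}e^{-i\pi/7}\qquad\text{and}\qquad(7b)^{1/7}e^{i\pi/7}.$$
The two meromorphic functions are thus different. By the identity theorem,
$$Y_-^0-Y_+^0\ \text{ does not vanish identically on any segment.}\tag{S4}$$

## 5 Propagation to the real axis

Put
$$v(\zeta)=Y_-(\zeta)-Y_+(\zeta+t_0/\varepsilon),\qquad\zeta=a-ib,\quad|a|\le1,\quad b_0:=K+1\le b\le\tau/\varepsilon .$$
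On this strip, the first components of both terms equal $\varepsilon^{-1/7}X(i\tau-i\varepsilon b)\,(1+\mathcal O(1/K))$, a number of modulus at least $cK^{1/7}$. The second components are smaller by a factor $\mathcal O(1/K)$. Along the segment that joins the two points, the derivative of the force is therefore $\mathcal O(K^{-2})$ at every substep. In the fixed norm $|(\xi,\eta)|^2=|\xi|^2+K^2|\eta|^2$, it follows that
$$|v(\zeta+1)-v(\zeta)|\le(C/K)\,|v(\zeta)|\qquad(-1\le a\le0).\tag{S5}$$

Define
$$g(a,b)=(1-a)\,v(a-ib)+a\,v(a-1-ib),\qquad0\le a\le1 .$$
Since $g(0,b)=g(1,b)$, this is a Lipschitz function of $a$ on the circle $\mathbb R/\mathbb Z$. For large $K$, (S5) shows that $|g(a,b)|$ lies between one half and twice $|v(a-1-ib)|$. As $v$ is holomorphic,
$$\partial_bg+i\partial_ag=i\big(v(a-1-ib)-v(a-ib)\big),\qquad\text{so}\quad|\partial_bg+i\partial_ag|\le|g| .$$

We finish with a spectral gap argument in the style of Agmon and Nirenberg [21]. Expand $g=\sum_ng_n(b)e^{2\pi ina}$. Then
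$$g_n'=2\pi n\,g_n+r_n,\qquad\sum_n|r_n|^2\le\sum_n|g_n|^2 .$$
For an integer $k\ge0$, let
$$P_+=\sum_{n\ge-k}|g_n|^2,\qquad P_-=\sum_{n<-k}|g_n|^2 .$$
Differentiating in $b$,
$$(P_+-P_-)'\ge-4\pi kP_++4\pi(k+1)P_--2(P_++P_-)\ge-(4k+2)\pi\,(P_+-P_-).\tag{S6}$$

Along our subsequence, $g(\cdot,b_0)$ converges in $L^2$. The limit is nonzero by (S4). We can therefore fix $k$ and $\kappa>0$ such that $P_+-P_-\ge\kappa$ at $b=b_0$ for all small $\varepsilon$ in the subsequence. By (S6),
$$\|g(\cdot,\tau/\varepsilon)\|_{L^2}^2\ge\kappa\,e^{-(4k+2)\pi\tau/\varepsilon}.$$

The value $b=\tau/\varepsilon$ corresponds to real $t$. There (S3) bounds the left-hand side by $C\varepsilon^{-2/7}e^{-A/\varepsilon}$. Since $k$ is fixed and $A\to\infty$, this is a contradiction, and the Proposition is proved. ∎
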